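# MINIMIZING A SUBMODULAR FUNCTION WITH NEARLY LINEARLY MANY EVALUATIONS WHEN THE OPTIMAL FACE HAS SMALL BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract** Every nonempty face of the base polyhedron of a submodular system is a direct product of base polyhedra of connected minors. We call the ground sets of these minors the blocks of the face. Let $f$ be an integer-valued submodular function on a simple distributive lattice over $n$ elements, with $|f|\le M$. Let $p$ be the largest block size of the smallest face containing the minimum-norm base. We give a randomized algorithm which finds this base, this face and a minimizer of $f$ exactly, with an expected number $n\cdot\mathrm{poly}(p,\log(nM))$ of evaluations of $f$. There is no restriction on the number of blocks, on the order relations among them, or on the size of the minimizer. If only a minimizer is required and a small probability of error is allowed, only the blocks inside the smallest minimizer need be small. This extends nearly linear minimization from functions with a sparse minimizer to a much larger class. It also gives randomized tests, with nearly linearly many evaluations, of whether an integer vector is an extreme point or lies on a face of bounded dimension.

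## 1. Introduction

Throughout, $E=\{1,\dots,n\}$ with $n\ge2$, and $\mathcal D$ is the lattice of ideals of a given partial order on $E$. The main case is $\mathcal D=2^E$. We are given an evaluation oracle for a submodular function $f:\mathcal D\to\mathbf Z$ with $f(\emptyset)=0$, and an integer $M\ge1$ with $|f|\le M$. Writing $x(X)=\sum_{e\in X}x(e)$, the *base polyhedron* is

$$B(f)=\{x\in\mathbf R^E\mid x(X)\le f(X)\ (X\in\mathcal D),\ x(E)=f(E)\}.\tag{1.1}$$

The sets that are tight at a base $x\in B(f)$ form a sublattice

$$\mathcal D(x)=\{X\in\mathcal D\mid x(X)=f(X)\}.\tag{1.2}$$

The successive differences of a maximal chain in $\mathcal D(x)$ form a partition of $E$ which does not depend on the chain. We call its members the *blocks* of $x$. Fujishige [8] showed that the smallest face containing $x$ is a product of base polyhedra, one for each block.

The base $x^*$ of minimum Euclidean norm determines the principal partition of $f$, and $\{e\mid x^*(e)<0\}$ is the smallest minimizer of $f$. We show that the cost of finding $x^*$ is controlled by its largest block. Put

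$$C(p)=n\,(p+\log n)^{18}\log^2(nM).\tag{1.3}$$

Section 2 collects preliminaries, and Section 3 proves the following.

**(I)** The base $x^*$ and a maximal chain in $\mathcal D(x^*)$ can be found, without error, with $O(C(p^*))$ evaluations in expectation. Here $p^*$ is the largest size of a block of $x^*$, and it need not be known (Theorem 3.7).

**(II)** Suppose we are given $p$ such that every block of $x^*$ inside the smallest minimizer has at most $p$ elements. Then that minimizer can be found with probability at least $3/4$ with $O(C(p))$ evaluations (Corollary 3.8).

**(III)** Given $p$ and an integer vector $b$ with entries bounded by $M$, we can decide with one-sided error and $O(C(p))$ evaluations whether $b$ is a base whose blocks have at most $p$ elements (Corollary 3.9).

All these algorithms run in (expected) polynomial time. The number of evaluations is $n^{1+o(1)}$ whenever $p$ and $\log M$ are $n^{o(1)}$. For large blocks the bounds are worse than the general ones. Section 4 discusses lower bounds and limitations.

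For example, if $f$ is the cut function of a network, then $x^*=0$ and the blocks are the strongly connected components. In this case (I) amounts to topological sorting. For a general $f$ there are no arcs to follow, and the next block is one of about $n^p$ sets, whose values change whenever a block is removed.

Bixby, Cunningham and Topkis [3] recognize an extreme point with $O(n^2)$ evaluations. Fujishige [8, Section 4] observed that their method extends to faces of dimension less than $p$, in polynomial time for fixed $p$. That observation is our starting point. For general submodular minimization, the bounds of Lee, Sidford and Wong [12] and Jiang [11] are quadratic in $n$ up to logarithmic factors. Nearly linear bounds with a factor polynomial in $M$ are due to Chakrabarty, Lee, Sidford and Wong [5] and Axelrod, Liu and Sidford [1].

The closest earlier result is that of Graur, Jiang and Sidford [10]. They use $n\cdot\mathrm{poly}(k)$ evaluations, up to logarithmic factors, when some minimizer has at most $k$ elements. Their hypothesis implies that of (II) with $p=k$. In (II), however, the minimizer may have any size, even for $p=1$.

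Several of our tools are adapted from earlier work. The extension (3.2) follows [6] and [10], and the search by interval sums in Lemma 3.3 follows [5]. The labels resemble prices in an auction [2]. The recursion over a binary tree of elements is in the spirit of [13] and [15]. The main task here is to pay for these tools once for the entire chain, rather than once for each block. This rests on Lemma 3.2, which shows that a random deletion bounds the negative marginal values throughout the computation.

## 2. Definitions and Preliminaries

For a set function $g$ we write $g(X\mid Y)=g(X\cup Y)-g(Y)$, and we omit the braces of singletons. We abbreviate $\{e\mid x(e)<\lambda\}$ to $\{x<\lambda\}$. Put $\mathcal D^*=\mathcal D(x^*)$, and let $\mathrm{dep}(e)$ be the smallest member of $\mathcal D^*$ containing $e$. Unless another base is named, a block means a block of $x^*$.

### Known Results

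**Theorem 2.1** [8, Theorem 3.4, Lemma 3.5 and the proof of Corollary 3.11]. Let $\emptyset=S_0\subsetneq\dots\subsetneq S_k=E$ be a chain in $\mathcal D$.

(i) A vector $x$ is a base at which every $S_i$ is tight if and only if, for each $i$, its restriction to $S_i-S_{i-1}$ is a base of the minor $X\mapsto f(X\mid S_{i-1})$ on that set.

(ii) If the chain is maximal in $\mathcal D(b)$ for a base $b$, these vectors form the smallest face containing $b$. This face has dimension $n-k$.

**Theorem 2.2** [7], [9, Section 9]. A base $x$ equals $x^*$ if and only if $\{x\le\lambda\}\in\mathcal D(x)$ for every real $\lambda$.

Consequently $x^*$ is constant on each block $Z$. Since $x^*(Z)$ is a difference of two values of $f$, this constant is an integer multiple of $1/|Z|$ in $[-2M,2M]$.

We also use the fact that a submodular function on $k$ elements can be minimized in polynomial time with $O(k^5)$ evaluations [14]. For the standard reduction from a lattice of ideals, see [16, Section 49.3]. Adding a small positive multiple of the cardinality yields the smallest minimizer.

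### The Sweep

Fix $p\in\{1,\dots,n\}$ and $\kappa\in\{0,+\infty\}$, and assume that

$$\text{every block contained in }\{x^*<\kappa\}\text{ has at most }p\text{ elements.}\tag{2.1}$$

Let $\Gamma$ be the set of fractions in $[-2M,2M]$ which are less than $\kappa$ and have denominator at most $p$. It contains every value of $x^*$ below $\kappa$.

A *state* is a pair $(S,\lambda)\in\mathcal D^*\times\Gamma$ with $\{x^*<\lambda\}\subseteq S\subseteq\{x^*\le\lambda\}$. For a state, put $\mathcal D_S=\{X\subseteq E-S\mid S\cup X\in\mathcal D\}$. For $X\in\mathcal D_S$ define

$$\varphi(X)=f(X\mid S)-\lambda|X|=\bigl[f(S\cup X)-x^*(S\cup X)\bigr]+\sum_{e\in X}\bigl(x^*(e)-\lambda\bigr).\tag{2.2}$$

The function $\varphi$ is submodular, and every term on the right is nonnegative. Hence $\varphi\ge0$, and $\varphi(X)=0$ if and only if $S\cup X\in\mathcal D^*$ and $x^*=\lambda$ on $X$. The minimal nonempty zeros of $\varphi$ are therefore blocks of size at most $p$. We call them *ripe*.

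The *sweep* is the following sequence of states, starting at $(\emptyset,-2M)$.

- If there are ripe blocks, add to $S$ the one containing the smallest element.
- Otherwise $S=\{x^*\le\lambda\}$. Replace $\lambda$ by its successor in $\Gamma$, or stop if there is none.

The sets $S$ run through a maximal chain of $\mathcal D^*$ from $\emptyset$ to $\{x^*<\kappa\}$. The sweep depends only on $f$, $p$ and $\kappa$, so it is independent of any random choices.

When a block $Z$ is added to $S$, we say that $Z$ is *removed*, and we delete its elements from all other sets being maintained. The new function $\varphi'$ satisfies

$$\varphi'(X-Z)=\varphi(X\cup Z)\le\varphi(X)+\varphi(Z)-\varphi(X\cap Z)\le\varphi(X).\tag{2.3}$$

An increase of $\lambda$ cannot raise $\varphi$ either.

## 3. Following the Sweep with Few Evaluations

We have to detect the ripe blocks at every state. To do so we pass elements through a sequence of layers. Each layer gives its elements sets of small $\varphi$-value, and the bound on this value is halved from one layer to the next. We assume (2.1) in Lemmas 3.1–3.5.

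### Layers

Let $v>0$. A *$v$-layer* at a state is a set $V\subseteq E-S$ together with sets $D(e)\in\mathcal D_S$ $(e\in V)$ such that

$$e\in D(e)\subseteq V\cap\mathrm{dep}(e),\qquad \varphi(D(e))\le v.\tag{3.1}$$

A *history* of the layer is a finite sequence of changes of three kinds:

- new elements are inserted, with sets satisfying (3.1), while the old sets $D(e)$ are kept;
- the sweep increases $\lambda$;
- the sweep removes a ripe block $Z$, where we require $Z\subseteq V$.

By (2.3), all three preserve (3.1).

Call $Y\subseteq V$ *closed* if $D(e)\subseteq Y$ for all $e\in Y$. The closed sets form a sublattice of $\mathcal D_S$. For $X\subseteq V$ let $X^\circ$ be its largest closed subset, and define

$$g(X)=\varphi(X^\circ)+v\,|X-X^\circ|.\tag{3.2}$$

With $f(S)$ stored, an evaluation of $g$ costs one evaluation of $f$.

**Lemma 3.1.**

(i) The function $g$ is nonnegative and submodular on $2^V$, with $g(\emptyset)=0$ and $g(e\mid X)\le v$.

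(ii) Every ripe block $Z\subseteq V$ is closed and has $g(Z)=0$.

(iii) Let one change turn $g$ into $g'$. Let $Z$ be the removed block, or $\emptyset$ if there is none. For $X$ and $e\notin X\cup Z$ in the old layer,

$$g'(X-Z)\le g(X),\qquad g'(e\mid X-Z)\le g(e\mid X).\tag{3.3}$$

For a removal we have $g'(X-Z)=g(X\cup Z)$.

(iv) Let $e\in U\subseteq V$, and let $Y$ be the smallest minimizer of $g$ among the subsets of $U$ containing $e$. If $g(Y)<v$, then $Y$ is closed and $Y\subseteq\mathrm{dep}(e)$.

Proof: (i) Uniting $Y\in\mathcal D_S$ with $D(e)$ raises $\varphi$ by at most $\varphi(D(e))-\varphi(D(e)\cap Y)\le v$. Hence $\varphi(Y')\le\varphi(Y)+v|Y'-Y|$ for closed sets $Y\subseteq Y'$. It follows that

$$g(X)=\min\{\varphi(Y)+v(|X|-|Y|)\mid Y\subseteq X,\ Y\text{ closed}\}.$$

This gives $g(e\mid X)\le v$. Submodularity follows by taking the union and the intersection of two minimizing sets. The other assertions are clear.

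(ii) For $e\in Z$ we have $\mathrm{dep}(e)\subseteq S\cup Z$, and so $D(e)\subseteq Z$.

(iii) An insertion does not change $g$ on the old layer. An increase of $\lambda$ by $\delta$ subtracts $\delta|X^\circ|$, which is nonnegative and monotone in $X$.

After a removal, $Y$ is closed if and only if $Y\cup Z$ was closed. Thus $g'(X-Z)=g(X\cup Z)$. Both inequalities now follow from submodularity, $g\ge0$ and $g(Z)=0$.

(iv) The set $Y$ is closed by (3.2). Put $W=\mathrm{dep}(e)-S$. Since $S\cup W\in\mathcal D^*$, formula (2.2) gives $\varphi(Y\cup W)\ge\varphi(W)$. Therefore $\varphi(Y\cap W)\le\varphi(Y)$.

The set $Y\cap W$ is closed, because $\mathrm{dep}(j)\subseteq\mathrm{dep}(e)$ for $j\in W$. It contains $e$, so the minimality of $Y$ gives $Y\subseteq W$. Q.E.D.

We shall use the following consequence of (iii). Let $g$ and $g'$ be the functions at an earlier and a later moment, and let $A$ be contained in the layer at both moments. Then

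$$g-g'\text{ is nonnegative and monotone on the subsets of }A.\tag{3.4}$$

### Random Deletion

Fix the parameters

$$h=\lceil\log_2n\rceil,\quad r=\max(p,h+1),\quad \rho=16r^2,\quad \varepsilon=v/\rho,\tag{3.5}$$

$$K=20\rho^2,\qquad T=K\rho,\qquad L=2\rho h+1.\tag{3.6}$$

A *pool* is a set $P\subseteq V$, initially empty, which may gain elements at any moment and loses elements only by removals. For any set $X$ that varies with time, $\overline X$ denotes the set of all elements that ever belong to $X$.

In Lemmas 3.2–3.4 we fix the history of the layer and of a pool $P$. We then choose $N\subseteq E$ by including each element independently with probability $1/\rho$, and we put $A=P-N$. For $e\in\overline P$ define

$$\nu(e)=v-g(e\mid A-e)\ \ge0,\tag{3.7}$$

evaluated at the last moment at which $e\in P$. By (3.3) and submodularity, at every moment

$$v-\nu(e)\le g(e\mid X)\le v\qquad(e\in A,\ X\subseteq A-e).\tag{3.8}$$

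**Lemma 3.2.** The expectation of $\sum_{e\in\overline P}\nu(e)$ is at most $\rho v|\overline P|$.

Proof: The quantity $g(A)$ starts at zero and stays nonnegative. It rises by at most $v$ for each element entering $A$, and it never rises otherwise. Hence its total decrease plus its final value is at most $v|\overline P-N|$.

Suppose $Z$ is about to be removed, and put $J=Z\cap P\cap N$. By submodularity and Lemma 3.1(iii),

$$-\sum_{e\in J}g(e\mid A)\le g(A)-g(A\cup J)\le g(A)-g(A\cup Z).\tag{3.9}$$

The right-hand side is the decrease of $g(A)$ at this removal. At the end of the history, the same sum over $J=P\cap N$ is at most $g(A)$, since $g\ge0$. Adding these inequalities, we obtain

$$\sum_{e\in\overline P\cap N}\nu(e)\le v|\overline P\cap N|+v|\overline P-N|=v|\overline P|.\tag{3.10}$$

The number $\nu(e)$ depends only on $N-e$, so it is independent of the event $e\in N$. The expectation of the left-hand side of (3.10) is therefore $1/\rho$ times that of $\sum_{e\in\overline P}\nu(e)$. Q.E.D.

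### Filters

A *filter* on the pool $P$ has a fixed *seed set* $R\subseteq E$. It maintains a pool $Q\subseteq A$ which contains the seeds in $A$, is small, and nearly minimizes $g$ among its supersets in $A$.

The elements of $A-Q$ are called *free*. Each has an integer *label* $d(e)$, which is zero when $e$ enters $A$. For $t=0,\dots,T-1$, the *$t$-th order* lists the free elements by decreasing value of

$$\ell_t(e)=\lfloor(d(e)+t)/T\rfloor,\tag{3.11}$$

with ties broken by the natural order of $E$. Increasing $d(e)$ by one changes exactly one of the numbers $\ell_t(e)$. Put

$$y_t(e)=g\bigl(e\mid Q\cup\{\text{predecessors of }e\text{ in the }t\text{-th order}\}\bigr).\tag{3.12}$$

Labels will only increase. As long as $\ell_t(e)$ is unchanged, the conditioning set in (3.12) loses elements only by removals. By (3.3) and submodularity,

$$y_t(e)\text{ does not increase while }\ell_t(e)\text{ is unchanged.}\tag{3.13}$$

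The filter keeps records $a_t(e)$. To *refresh* them is to restore the inequalities

$$y_t(e)\le a_t(e)\le y_t(e)+\varepsilon\tag{3.14}$$

for all free $e$ and all $t$. Lemma 3.3 describes how this is done.

A *call* of the filter first moves $A\cap R$ into $Q$. It then repeatedly refreshes the records and applies the first applicable rule below, until none applies.

**Rule 1.** If a free element $e$ has $a_t(e)<v-Kv$ for some $t$, move $e$ into $Q$.

**Rule 2.** If a free element has label $LT$, let $W_i$ be the set of free elements with label at least $iT$. Choose $i\in\{1,\dots,L-1\}$ with

$$|W_i|\le\Bigl(1+\frac1{2\rho}\Bigr)|W_{i+1}|.\tag{3.15}$$

Among the sets $U_t=\{e\text{ free}\mid\ell_t(e)\ge i+1\}$, move one with the least $g(U_t\mid Q)$ into $Q$.

**Rule 3.** If a free element $e$ has $\frac1T\sum_ta_t(e)<-2\varepsilon$, increase $d(e)$ by one.

An index $i$ satisfying (3.15) exists, because $W_L\ne\emptyset$ and $(1+1/(2\rho))^{L-1}\ge2^h\ge n$. Also $W_{i+1}\subseteq U_t\subseteq W_i$. Hence no label exceeds $LT$, and every call terminates.

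To *test* the filter is to compute $g(A)$ and to call the filter if, since its last call, either $A$ has changed or $g(A)$ has fallen by at least $\varepsilon$. The initial moment counts as a call. Further calls occur only through tests. The total decrease of $g(A)$ is at most $v|\overline P|$, so their number is at most

$$(\rho+2)|\overline P|.\tag{3.16}$$

**Lemma 3.3.** All calls of a filter can be carried out with $O(r^{15}|\overline P|)$ evaluations in expectation.

Proof: Fix $t$. Arrange the pairs $(\ell,e)\in\{0,\dots,L\}\times E$ by decreasing $\ell$ and then by $e$, and call them *slots*. A free element $e$ occupies the slot $(\ell_t(e),e)$. Build a balanced binary tree of intervals of slots. Its height is $h'=O(\log(nL))=O(r)$.

For an interval $I$, let $s(I)$ be the sum of $y_t(e)$ over its occupants. This sum telescopes, so it costs two evaluations. Say that $I$ is *disturbed* when an element enters or leaves one of its slots.

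To *visit* $I$ is to record $s(I)$ and inspect its children. To *inspect* $I$ is to compute $s(I)$ and to visit $I$ if, since its last visit, it has been disturbed or $s(I)$ has fallen by at least

$$\theta=\varepsilon/(h'+1).$$

A refresh inspects the root. The record $a_t(e)$ is the one stored at the slot of $e$.

To prove (3.14), consider the intervals $I_0,I_1,\dots$ from the root to the slot of $e$. Let $\tau_0\ge\tau_1\ge\cdots$ be the refreshes at which they were last visited, and let $\tau_{-1}$ be the present refresh. The interval $I_j$ was inspected at $\tau_{j-1}$. Hence between $\tau_j$ and $\tau_{j-1}$ it was undisturbed, and its sum fell by less than $\theta$. By (3.13) every term of that sum was nonincreasing, so $y_t(e)$ fell by less than $\theta$. Summing over $j$ gives (3.14).

Each element occupies at most $L+1$ slots. Thus disturbances cause $O(h'L|\overline P|)$ visits. Every other visit of an interval accounts for a decrease of at least $\theta$ among its occupants, and a slot lies in at most $h'+1$ intervals. By (3.8), $y_t(e)$ decreases by at most $\nu(e)$ in each slot. The number of these visits is therefore at most

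$$\frac{(h'+1)(L+1)}{\theta}\sum_{e\in\overline P}\nu(e).\tag{3.17}$$

By Lemma 3.2 its expectation is $O(h'^2L\rho^2|\overline P|)=O(r^9|\overline P|)$.

The $t$-th order needs refreshing only at the start of a call, after Rule 1 or 2, and after an application of Rule 3 which changes $\ell_t$. These are $O(L|\overline P|)$ refreshes. Multiplying by $T=O(r^6)$ gives the stated bound. The additional $O(T|\overline P|)$ evaluations made by Rule 2 are within it. Q.E.D.

**Lemma 3.4.**

(i) At the end of a call, $A\cap R\subseteq Q$, and $g(X\mid Q)\ge-3\varepsilon|X|$ for all $X\subseteq A$.

(ii) The expectation of $|\overline Q|$ is at most $5\rho|R|+|\overline P|/4$.

Proof: Write $y=\frac1T\sum_ty_t$.

(i) Since Rule 3 does not apply, (3.14) gives $y(e)\ge-3\varepsilon$ for every free $e$. Submodularity gives $g(X\mid Q)\ge y_t(X-Q)$ for each $t$. Now average over $t$.

(ii) We first show that at every moment

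$$y(e)\le-\varepsilon\quad\text{for each free }e\text{ with }d(e)>0.\tag{3.18}$$

When Rule 3 is applied to $e$, Rule 1 is not applicable. For the single index $t$ at which $\ell_t(e)$ changes, the new $y_t(e)$ is therefore at most $v\le a_t(e)+Kv$. For the other indices, $y_t(e)\le a_t(e)$. Thus $y(e)<-2\varepsilon+Kv/T=-\varepsilon$ immediately afterwards. By (3.13) this persists until the label changes again.

Now consider an application of Rule 2. Since $U_t$ is an initial segment of the $t$-th order, $g(U_t\mid Q)=y_t(U_t)$. By (3.18), (3.15) and $y_t\le v$,

$$\frac1T\sum_tg(U_t\mid Q)\le-\varepsilon|W_{i+1}|+v|W_i-W_{i+1}|\le-\frac\varepsilon2|W_{i+1}|.\tag{3.19}$$

As $|U_t|\le2|W_{i+1}|$, Rule 2 lowers $g(Q)$ by at least $\varepsilon/4$ per element moved.

Let $k$ be the number of elements that enter $Q$ as seeds or by Rule 1. Each raises $g(Q)$ by at most $v$, and nothing else raises it. Since $g(Q)$ starts at zero and stays nonnegative,

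$$|\overline Q|\le k+4kv/\varepsilon\le5\rho k.$$

An element moved by Rule 1 has $\nu(e)>Kv$, by (3.8) and (3.14). By Lemma 3.2 the expected number of such elements is at most $\rho|\overline P|/K=|\overline P|/(20\rho)$. This proves (ii). Q.E.D.

### Trees of Filters

A *tree of filters* on a $v$-layer is a complete binary tree of height $h$, with $n$ of its leaves assigned to the elements of $E$. Each node $u$ carries a filter with its own independent random set $N_u$. Its seed set consists of the elements assigned to leaves below or at $u$. The pool $P_u$ is $V$ at the root, and it is the set $Q$ of the parent at every other node.

At every state, after the insertions into the layer, we test the root. After each call of a node we test its children.

The tree inserts elements into a $(v/2)$-layer $V'\subseteq V$ as follows. Suppose that a call of the leaf of $e$ ends with $e\in Q-V'$ and $|Q|\le40\rho$. We compute the smallest minimizer $Y$ of $g$ among the subsets of $Q$ containing $e$. If $g(Y)\le v/2$, we insert $Y-V'$ into $V'$. For each inserted element $j$, its set $D'(j)$ is the smallest minimizer of $g$ among the subsets of $Y$ containing $j$. By Lemma 3.1(iv), these sets satisfy (3.1) for the new layer.

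**Lemma 3.5.** Fix the history of the $v$-layer.

(i) The tree makes $O(nr^{18})$ evaluations in expectation.

(ii) Fix a state, a ripe block $Z\subseteq V$ and an element $e\in Z$. With probability at least $1/2$ over the random sets of this tree, $e$ is guaranteed to belong to $V'$ after the tree has been processed at this state.

Proof: The history of $P_u$ depends only on the random sets of the proper ancestors of $u$. Conditioning on them, we may apply Lemmas 3.3 and 3.4 at $u$.

(i) We claim that at a node $u$ of height $k$,

$$\mathbf E\,|\overline{Q_u}|\le10\rho\,2^k.\tag{3.20}$$

At the root this follows from $|\overline{P_u}|\le n\le2^h$. At any other node, induction and Lemma 3.4(ii) give the bound $5\rho2^k+10\rho2^{k+1}/4=10\rho2^k$.

Consequently $\sum_u\mathbf E|\overline{P_u}|=O(n\rho h)=O(nr^3)$. By Lemma 3.3 the calls cost $O(nr^{18})$. Tests of children are charged to calls of their parents.

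A test of the root needs only $f(S)$ and $f(S\cup A^\circ)$. These arguments change $O(n)$ times, and stored values are used in between.

By (3.16) and (3.20), the leaves are called $O(n\rho^2)$ times in expectation. Each such call, and each inserted element, needs at most one minimization on at most $40\rho$ elements. These cost $O(n\rho^7)=O(nr^{14})$ in total.

(ii) Let $u_0,\dots,u_h$ be the path from the root to the leaf of $e$. Write $A_i$ and $Q_i$ for the present sets at $u_i$. The probability that $Z$ meets some $N_{u_i}$ is at most $p(h+1)/\rho\le1/16$. By (3.20), the probability that $|\overline{Q_{u_h}}|>40\rho$ is at most $1/4$. Assume that neither event occurs.

Let $g$ be the present function, and let $g_i$ be the function at the last call of $u_i$. Any change of $A_i$ causes a call of $u_i$. Indeed, $A_i$ gains elements only immediately before a test of $u_i$, and a removal affecting $A_i$ affects all its ancestors. Thus $A_i$ and $Q_i$ are as they were at the end of that last call. We claim that

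$$(g_i-g)(A_i)\le(i+1)\varepsilon\le r\varepsilon.\tag{3.21}$$

For $i=0$ this holds because the root has just been tested. For $i>0$, the node $u_i$ was tested after the last call of $u_{i-1}$, so $(g_i-g_{i-1})(A_i)<\varepsilon$. Moreover, (3.4) gives $(g_{i-1}-g)(A_i)\le(g_{i-1}-g)(A_{i-1})$. The claim follows by induction.

Put $Z_{-1}=Z$ and $Z_i=Z\cap Q_i$. Then $Z\cap A_i=Z_{i-1}$. Since $e$ is a seed at every $u_i$, it belongs to every $Z_i$. Lemma 3.4(i), (3.4) and (3.21) give

$$g(Z_{i-1}\mid Q_i)\ge-3p\varepsilon-r\varepsilon\ge-4r\varepsilon.$$

By submodularity,

$$g(Z_i)\le g(Z_{i-1})-g(Z_{i-1}\mid Q_i)\le g(Z_{i-1})+4r\varepsilon.\tag{3.22}$$

Since $g(Z)=0$, we obtain $g(Z_h)\le4r^2\varepsilon=v/4$. Using (3.4) and (3.21) again, we have $g_h(Z_h)\le v/4+r\varepsilon<v/2$. Hence $e$ was inserted into $V'$ at the last call of its leaf, unless it was already there. Q.E.D.

### Main Results

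**Theorem 3.6.** There is a randomized algorithm which, given $p$ and $\kappa$, makes $O(C(p))$ evaluations and runs in time polynomial in $n$ and $\log M$. If (2.1) holds, then with probability at least $3/4$ it lists the blocks removed by the sweep, in order and with their values of $\lambda$.

Proof: Put $v_i=3nM/2^i$, and let $m=O(\log(nM))$ be the least integer with $v_m<1/p$. We maintain $v_i$-layers $V_0\supseteq\dots\supseteq V_m$.

Initially $V_0=E$, and $D(e)$ is the smallest member of $\mathcal D$ containing $e$. This satisfies (3.1) at the state $(\emptyset,-2M)$. The other layers are initially empty. On each $V_i$ with $i<m$ we place $c=\lceil\log_2(16nm)\rceil$ independent trees of filters, all inserting into $V_{i+1}$.

At each state we process the layers in the order $0,\dots,m-1$. We then take the next step of the sweep, treating the minimal sets among the $D(e)$ of the last layer as the ripe blocks.

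This step is correct whenever $V_m$ contains every ripe block. To see this, note that a positive value of $\varphi$ is at least $1/p$. Each $D(e)$ of the last layer is therefore a nonempty zero of $\varphi$, and so it contains a ripe block. If $e$ lies in a ripe block $Z$, then $D(e)\subseteq Z$, whence $D(e)=Z$.

For the analysis, consider an *ideal run* which uses the same random sets but is supplied with the true sweep. In this run, layer $i$ is halted at the first state at which, after its insertions, some ripe block is not contained in $V_i$. Up to that point its changes form a history in the sense defined above. This history, including its end, depends only on the random sets of the earlier layers. We may therefore condition on those sets and apply Lemma 3.5.

Fix $i<m$ and $e\in E$. Consider the first state at which the block of $e$ is ripe, if there is one and layer $i$ has not been halted. The probability that $e\notin V_{i+1}$ after this state is processed is at most $2^{-c}$. Layer $0$ is never halted. By the union bound, with probability at least $1-nm2^{-c}\ge15/16$ no layer is halted. In that event the actual run coincides with the ideal run.

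By Lemma 3.5(i), the ideal run makes $O(mc\,nr^{18})=O(C(p))$ evaluations in expectation. We abort the actual run if it exceeds eight times this bound, or if some step is undefined. By Markov's inequality, the probability of success is at least $15/16-1/8>3/4$.

It remains to avoid stepping through all of $\Gamma$. While $V_m$ is empty and no root is called, only $\lambda$ changes. During that time the value $g(A)$ at each root is a known affine function of $\lambda$. We jump directly to the first member of $\Gamma$ at which some root must be called, and we stop if there is none. The work between consecutive evaluations is then polynomial in $n$ and $\log M$. Q.E.D.

**Theorem 3.7.** Let $p^*$ be the largest size of a block of $x^*$. There is a randomized algorithm which, without knowing $p^*$, returns $x^*$ and a maximal chain in $\mathcal D(x^*)$. Its answer is always correct. It makes $O(C(p^*))$ evaluations in expectation and runs in expected polynomial time.

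Proof: Run the algorithm of Theorem 3.6 with $\kappa=+\infty$ and a trial value $p$. Suppose that it returns sets $Z_1,\dots,Z_k$ and numbers $\lambda_1\le\dots\le\lambda_k$. Put $S_i=Z_1\cup\dots\cup Z_i$. We check the following conditions.

- The sets $Z_i$ partition $E$, each has at most $p$ elements, and each $S_i$ belongs to $\mathcal D$.
- On the subsets $X$ of $Z_i$ with $S_{i-1}\cup X\in\mathcal D$, the function

$$f(X\mid S_{i-1})-\lambda_i|X|\tag{3.23}$$

vanishes at $Z_i$ and is positive at every other nonempty set.

The second condition requires one minimization for each $e\in Z_i$, over the sets containing $e$. The check thus costs $O(np^5)$ evaluations. A successful run passes it.

Conversely, suppose the check is passed, and let $x$ take the value $\lambda_i$ on $Z_i$. By Theorem 2.1(i), $x$ is a base at which every $S_i$ is tight. Theorem 2.2 gives $x=x^*$. The positivity of (3.23) shows that the chain is maximal in $\mathcal D(x^*)$.

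Try $p=\min(2^j,n)$ for $j=0,1,\dots$, with ten independent runs for each $j$, until the check is passed. Once $p\ge p^*$, a stage fails with probability at most $2^{-20}$. The bound $C(p)$ grows by a factor of at most $2^{18}$ per stage.

We may begin at the first $j$ with $2^j\ge\log n$. From there $C(p)$ also grows at least geometrically until $p=n$. The expected total is therefore $O(C(p^*))$. Q.E.D.

By Theorem 2.1(ii), the chain so obtained describes the smallest face containing $x^*$.

**Corollary 3.8.** Suppose we are given $p$ such that every block inside the smallest minimizer of $f$ has at most $p$ elements. Then this minimizer can be found with probability at least $3/4$ with $O(C(p))$ evaluations.

Proof: Put $S=\{x^*<0\}$. By Theorem 2.2, every $X\in\mathcal D$ satisfies

$$f(X)\ge x^*(X)\ge x^*(S)=f(S),$$

and equality forces $S\subseteq X$. Thus $S$ is the smallest minimizer. Apply Theorem 3.6 with $\kappa=0$. Q.E.D.

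**Corollary 3.9.** Let $b\in\mathbf Z^E$ have entries of absolute value at most $M$. Each of the following properties can be tested with $O(C(p))$ evaluations:

(i) $b$ is a base whose blocks have at most $p$ elements;

(ii) $b$ lies on a face of $B(f)$ of dimension less than $p$.

A vector without the property is always rejected. A vector with the property is accepted with probability at least $3/4$, and then a maximal chain in $\mathcal D(b)$ is returned.

Proof: The function $f-b$ is bounded by $(n+1)M$. Its minimum-norm base is zero if and only if $b\in B(f)$, and in that case its lattice of tight sets is $\mathcal D(b)$.

Apply Theorem 3.6 to $f-b$ with $\kappa=+\infty$, followed by the check in Theorem 3.7. Accept (i) if the check is passed and all $\lambda_i$ are zero. For (ii), require in addition that $n-k<p$, where $k$ is the number of blocks. This is correct by Theorem 2.1(ii), since $n-k<p$ implies that every block has at most $p$ elements. Q.E.D.

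## 4. Remarks on Lower Bounds and Related Topics

With $p=1$, Corollary 3.9 recognizes extreme points. Two distinct extreme points $b_1$ and $b_2$ are adjacent if and only if their midpoint lies on a face of dimension one. Applying the corollary to $2f$ and $b_1+b_2$ with $p=2$ therefore tests adjacency. Both tests use $n\cdot\mathrm{polylog}(nM)$ evaluations, and neither requires an ordering which generates the given points.

The linear dependence on $n$ in Theorem 3.7 is necessary. Consider the $n^n$ modular functions on $2^E$ with coefficients in $\{1,\dots,n\}$. They have $p^*=1$ and pairwise different minimum-norm bases. An evaluation has at most $n^2+1$ outcomes, so $\Omega(n)$ evaluations are needed, even with randomization.

It is also essential that a face be described by a maximal chain and not by its whole lattice. Split $E$ into two nearly equal parts, and choose any set of unit arcs from the first part to the second. The cut function has $x^*=0$ and $p^*=1$. The $2^{\lfloor n^2/4\rfloor}$ choices give different lattices $\mathcal D(x^*)$, while an evaluation has only $O(n^2)$ outcomes. Finding the lattice thus needs $\Omega(n^2/\log n)$ evaluations. So an extreme point can be recognized with far fewer evaluations than are needed to determine its poset.

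The exponent in (1.3) has not been optimized, and we claim no improvement on the dependence on $k$ in [10] for sparse minimizers. We have not obtained a nearly linear bound when the blocks are large. Our algorithms are randomized, and their bounds depend on $\log M$. Without a bound on $M$, deterministic submodular minimization is known to require $\Omega(n\log n)$ evaluations [4]. We do not know whether randomization or the dependence on $M$ can be removed from Theorem 3.7.
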